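# Follow-the-Unperturbed-Leader for Weakly Observable Graph Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Perturbed-Leader (FTPL) for weakly observable feedback graphs randomizes twice: it explores at random, and it perturbs the leader. We ask when the exploration makes the perturbation unnecessary. Removing the perturbation leaves an ε-greedy policy with importance-weighted estimates, which we round to integer counts. For every observable graph with $K$ arms and every exploration distribution $w$, we show that its worst-case regret against oblivious adversaries is $(\delta_wH_w)^{1/3}T^{2/3}$ for large $T$, up to a factor $O(\log K)$. Here $\delta_w$ is the usual domination cost, and $H_w$ is a new *twin index* that counts arms with nearly identical observers. When $H_w$ is bounded, as it is on almost every graph, the regret is $\Theta((\delta_w\log K)^{1/3}T^{2/3})$, with no regularizer, perturbation or learning rate. On twin-free vertex-transitive graphs, the fractional identifying-code number takes the place of the fractional domination number.

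## 1 Introduction

In online learning with graph feedback, a learner repeatedly plays one of $K$ arms, and a directed graph determines which losses each play reveals (Mannor and Shamir, 2011). The minimax regret is of order $\sqrt T$ on strongly observable graphs and $T^{2/3}$ on weakly observable ones (Alon et al., 2015). In the latter case, learning about a good arm may require playing a bad one. Standard policies therefore set aside a random fraction of the rounds for forced exploration.

These policies also randomize in the remaining rounds. Alon et al. (2015) and Chen et al. (2021) use exponential weights, and Tsuchiya and Ito (2024) use Follow-the-Regularized-Leader (FTRL). Lee and Yoo (2026) recently obtained best-of-both-worlds (BOBW) guarantees by FTPL with Pareto perturbations.

For arms without self-loops, the estimator of Lee and Yoo uses only the exploration rounds. These estimates are thus random before any perturbation is added, and the graph determines how their errors are correlated. This raises a question: **on which graphs does forced exploration already perturb the leader enough, and what does removing the perturbation cost on the others?**

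**Table 1.** Coefficient of $T^{2/3}$ against oblivious adversaries on loopless graphs, for large $T$. The fractional weak domination number is $\delta_*=\min_w\delta_w$.

| Reference | Coefficient | Learning rate | BOBW |
|---|---|---|---|
| Chen et al. (2021), Exp3-type | $O((\delta_*\log K)^{1/3})$ | yes | no |
| Tsuchiya and Ito (2024), FTRL | $O((\delta_*\log K)^{1/3})$ | yes | yes |
| Lee and Yoo (2026), FTPL | $O((\delta_*\log^3K)^{1/3})$ | yes | yes |
| Algorithm 1 | $\tilde\Theta((\delta_wH_w)^{1/3})$ | no | no |
| Algorithm 1, bounded $H_w$ | $\Theta((\delta_w\log K)^{1/3})$ | no | no |
| Algorithm 1 with hashing | $O((\delta_*\log K)^{1/3})$ | no | no |

**Contributions.** We answer the question for every observable graph. The regret of the unperturbed policy carries an extra factor $H_w^{1/3}$, up to $O(\log K)$, and $H_w$ depends only on pairwise overlaps of in-neighborhoods. On random graphs, the policy improves on the adversarial bound known for FTPL and matches that of FTRL. Additional edges can increase its regret polynomially in $K$. On any graph, hashing with about $\log_2K$ random bits per exploration round removes the twin index. The main tool is a Littlewood–Offord-type inequality that bounds the probability of a tie for the lead *relative to the probability of leading*.

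## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $V=[K]$ and $K\ge2$. Write $N_i=\{j:(j,i)\in E\}$ for the set of arms that observe $i$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^V$. In round $t$, the learner plays $i_t$ and observes $\ell_{t,i}$ for every $i$ with $i_t\in N_i$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\ell_{t,i_t}-L^*,\qquad L^*=\min_i\sum_{t=1}^T\ell_{t,i}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\tilde\Theta$ hides powers of $\log K$.

### 2.1 Weakly observable graphs

We assume that $G$ is *observable*, meaning that every $N_i$ is nonempty. It is *weakly observable* if, in addition, some $N_i$ is a proper subset of $V\setminus\{i\}$.

**Definition 1.** An *exploration distribution* is a distribution $w$ on $V$ such that $\rho_i:=w(N_i)>0$ for all $i$. Its *domination cost* is $\delta_w=1/\min_i\rho_i$.

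The smallest domination cost is the fractional domination number
$$\delta'_*=\min\Big\{\sum_kx_k:\ x\ge0,\ \sum_{k\in N_i}x_k\ge1\ \text{ for all }i\Big\}.\tag{1}$$
Imposing the constraints only for arms without self-loops gives $\delta_*$ (Chen et al., 2021). The two numbers agree on loopless graphs.

Two arms $i\ne j$ are *twins* if $N_i=N_j$. If there are no twins, adding to (1) the constraints $\sum_{k\in N_i\triangle N_j}x_k\ge1$ for all $i\ne j$ defines the *fractional identifying-code number* $\iota_*$. This is the in-neighborhood version of a parameter from fault diagnosis (Karpovsky et al., 1998; Gravier et al., 2015).

### 2.2 Sampling noise as a perturbation

The idea that noise accumulated over time can stabilize the leader is known from full-information learning. Devroye et al. (2013) add independent random walks to the cumulative losses and count changes of leader. Van Erven et al. (2014) round the losses to $\{0,1\}$ and drop them *independently across arms*, which gives optimal regret. Li and Tewari (2018) drop entire rounds, so that *all arms share* the randomness. They prove an $O(K^2\sqrt{T\log\log T})$ bound by applying the Littlewood–Offord inequality to each pair of arms.

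The last two works are the closest to ours, and they represent the two extremes of our problem. On a graph, the retained losses are selected by one random row of the adjacency matrix, so their dependence can be arbitrary. Independence is unavailable, and a union bound over pairs loses powers of $K$. We are not aware of earlier results on how the graph affects the regret of such a policy.

### 2.3 Twin index

**Definition 2.** For an exploration distribution $w$, let
$$d_w(i,j)=1-\frac{w(N_i\cap N_j)}{\max(\rho_i,\rho_j)}.$$
The *twin index* $H_w$ is the largest integer $m$ such that at least $m$ arms $i$ have a partner $j\ne i$ with $d_w(i,j)\le1/m$.

The quantity $d_w(i,j)$ is the total variation distance between $w(\cdot\mid N_i)$ and $w(\cdot\mid N_j)$, so it satisfies the triangle inequality. We always have $1\le H_w\le K$. If all distances between distinct arms are at least $d$, then $H_w\le1/d$. If every arm has a twin, then $H_w=K$.

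## 3 Proposed Policy

The policy keeps one integer counter per arm. Outside the exploration rounds it is deterministic.

> **Algorithm 1: ε-greedy for feedback graphs**
>
> **Input:** exploration distribution $w$ and rate $\gamma\in(0,1]$. Set $n_1=\mathbf 0$.
>
> For $t=1,\dots,T$:
> 1. Let the *leader* $j_t$ be the smallest index in $\arg\min_in_{t,i}$.
> 2. With probability $1-\gamma$, play $i_t=j_t$ and set $Y_t=\emptyset$.
> 3. Otherwise, play $i_t\sim w$, draw $U_t$ uniformly from $(0,1)$, and set $Y_t=\{i:\ i_t\in N_i,\ U_t\le \ell_{t,i}/(\delta_w\rho_i)\}$.
> 4. Set $n_{t+1,i}=n_{t,i}+\mathbf 1[i\in Y_t]$ for all $i$.

### 3.1 Unbiased loss estimator

Put $\nu=\gamma/\delta_w$. In an exploration round, Lee and Yoo (2026) estimate the loss of an observed loopless arm by $\ell_{t,i}/(\gamma\rho_i)\in[0,1/\nu]$. Our estimate $\mathbf 1[i\in Y_t]/\nu$ rounds this number to $\{0,1/\nu\}$, using one threshold for all arms.

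The rounding has no effect when the losses are binary and all $\rho_i$ are equal, as under uniform exploration of a regular graph. On a loopless graph, Algorithm 1 is then their policy with zero perturbation and a constant exploration rate.

**Lemma 3.** The sets $Y_t$ are independent, $\Pr(Y_t\ne\emptyset)\le\gamma$, and $\Pr(i\in Y_t)=\nu\ell_{t,i}$. Moreover,
$$\Pr(i,j\in Y_t)\le(1-d_w(i,j))\,\nu\max(\ell_{t,i},\ell_{t,j}),$$
with equality if $\ell_{t,i}=\ell_{t,j}$.

### 3.2 Theoretical guarantee

All proofs are in the appendices. Write $H=H_w$ and
$$\Gamma=\min(H^2\log K,\ H\log^3K).\tag{2}$$

**Theorem 4.** For every observable graph, every $w$ and every $\gamma\le1/2$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le\gamma T+C\sqrt{\frac{\delta_w\Gamma T}{\gamma}}+\frac{CK\delta_w\Gamma}{\gamma}.$$
In particular, if $T\ge K^3\delta_w\Gamma$ and $\gamma=\frac12(\delta_w\Gamma/T)^{1/3}$, then $\mathrm{Reg}_T\le C(\delta_w\Gamma)^{1/3}T^{2/3}$.

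The twin index cannot be avoided on any graph, whatever the tuning.

**Theorem 5.** For every observable graph and every $w$, $\gamma$ and $T$, there is a binary loss sequence on which Algorithm 1 has
$$\mathrm{Reg}_T\ge c\min\Big\{(\delta_wH)^{1/3}T^{2/3},\ \frac{T}{H^2\log K}\Big\}.$$
If $T$ is sufficiently large in terms of $G$ and $w$, then for every $\gamma$ there is also a binary sequence with $\mathrm{Reg}_T\ge c(\delta_wH^{-1}\log K)^{1/3}T^{2/3}$.

For $T\ge\delta_wK^8$, the two theorems match up to a factor $O(\log K)$. For bounded $H$ and large $T$, they match up to a constant. On symmetric graphs we can also optimize over $w$.

**Corollary 6.** Let $G$ be vertex-transitive and let $T$ be sufficiently large. With the best $w$ and $\gamma$, the worst-case regret of Algorithm 1 is
$$\tilde\Theta\big(\iota_*^{1/3}T^{2/3}\big)\ \text{ if }G\text{ has no twins},\qquad \tilde\Theta\big((K\delta'_*)^{1/3}T^{2/3}\big)\ \text{ otherwise}.$$

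Because only pairs of arms matter, a little extra randomness repairs every graph. Give the arms distinct nonzero labels $a_i\in\mathbb F_2^{r}$, where $r=\lceil\log_2(K+1)\rceil$. In each exploration round, the *hashed* policy draws a uniform $z_t\in\mathbb F_2^r$ and deletes from $Y_t$ all arms with $\langle a_i,z_t\rangle=0$.

**Corollary 7.** On every observable graph, if $T\ge K^3\delta'_*\log K$, the hashed policy with suitable $w$ and $\gamma$ has regret $O((\delta'_*\log K)^{1/3}T^{2/3})$.

**Remark 8.** Obliviousness is necessary, as it is for the single-stream procedure of Li and Tewari (2018). Suppose that the previously played arm receives loss $1$ and all others receive $0$. Algorithm 1 repeats its arm with probability at least $(1-\gamma)^2$. Its pseudo-regret is therefore at least $(1-\gamma)^2(T-1)-T/K$.

## 4 Examples

Table 2 considers four loopless undirected graphs. The *inner-product graph* is the bipartite graph on two copies of $\mathbb F_2^r\setminus\{0\}$ that joins $a$ to $b$ when $\langle a,b\rangle=1$. Two of its vertices on the same side share exactly half of their neighbors.

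**Table 2.** Order of the coefficient of $T^{2/3}$ for large $T$, with uniform $w$ and the best $\gamma$.

| Graph | $\delta_*$ | $H_w$ | Algorithm 1 | Minimax |
|---|---|---|---|---|
| Ring, $K\ge5$ | $K/2$ | $\le2$ | $\Theta((K\log K)^{1/3})$ | $K^{1/3}$ |
| Disjoint 4-cycles | $K/2$ | $K$ | $\tilde\Theta(K^{2/3})$ | $K^{1/3}$ |
| Inner-product graph | $<4$ | $\le2$ | $\Theta(\log^{1/3}K)$ | $\log^{1/3}K$ |
| Balanced complete bipartite | $2$ | $K$ | $\tilde\Theta(K^{1/3})$ | $\log^{1/3}K$ |

The last column is known. Weakly observable graphs of bounded out-degree have minimax coefficient $\Theta(K^{1/3})$ (He and Zhang, 2023). An independent set of $m\ge2$ loopless arms forces $\Omega(\log^{1/3}m)$ (Chen et al., 2021, Theorem 2).

**More feedback can hurt.** Algorithm 1 is minimax optimal up to a constant on the inner-product graph. Adding the missing edges between the two sides leaves the minimax rate unchanged. Yet it raises the coefficient of Algorithm 1 from $\log^{1/3}K$ to $\Omega(K^{1/3})$, for every $w$ and $\gamma$.

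**Almost every graph needs no perturbation.** Include each non-loop edge independently with probability $q\in[C\log K/K,\,1/2]$. By Chernoff bounds, with probability tending to one, all in- and out-degrees lie in $[0.9qK,1.1qK]$ and any two arms have at most $0.6qK$ common in-neighbors. Summing the constraints of (1) gives $\delta_*\ge1/(1.1q)$. Uniform exploration therefore has $\delta_w\le1.3\delta_*$ and $H_w\le3$, and the worst-case regret is $\Theta((\delta_*\log K)^{1/3}T^{2/3})$ for large $T$.

## 5 Conclusion

Against oblivious adversaries, forced exploration can replace the perturbation precisely to the extent that it tells the arms apart, and the twin index measures this up to a logarithmic factor. Our results concern a constant exploration rate, so they give no logarithmic stochastic regret. Adaptive rates, unrounded estimates in the general case, and the exact logarithmic factor for large $H_w$ remain open.

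## Appendix A. Proof of Lemma 3

The set $Y_t$ depends only on $\ell_t$ and on the draws of round $t$, and it is empty outside exploration rounds. Since $\delta_w\rho_i\ge1$,
$$\Pr(i\in Y_t)=\gamma\rho_i\frac{\ell_{t,i}}{\delta_w\rho_i}=\nu\ell_{t,i},\qquad \Pr(i,j\in Y_t)=\nu\,w(N_i\cap N_j)\min\Big(\frac{\ell_{t,i}}{\rho_i},\frac{\ell_{t,j}}{\rho_j}\Big).$$
The minimum is at most $\max(\ell_{t,i},\ell_{t,j})/\max(\rho_i,\rho_j)$, with equality when the two losses agree. ∎

## Appendix B. Proof sketch

Call round $t$ *wasted* if $j_t\in Y_t$ and some arm $j\notin Y_t$ has $n_{t,j}=n_{t,j_t}$. In such a round the leader's counter increases but the minimum counter does not. Let $W$ be the number of wasted rounds, and let $n^*=\min_in_{T+1,i}$. The following is an exact form of the usual argument that counts changes of leader.

**Lemma 9.** Algorithm 1 satisfies
$$\frac{1-\gamma}{\nu}\big(\mathbb EW+\mathbb En^*-\nu L^*\big)\le\mathrm{Reg}_T\le\gamma T+\frac{\mathbb EW}{\nu}.$$

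A wasted round requires a tie for the lead. The next lemma, proved in Appendix G, controls such ties.

**Lemma 10.** Let $A_1,\dots,A_K$ be finite sets, let $\xi_s$ be independent fair bits, and put $n_j=\sum_{s\in A_j}\xi_s$. Fix $i$ and $M>0$. Let $\mathcal E$ be the event that $i$ is the smallest index minimizing $n_j$, and let $p=\Pr(\mathcal E)$. Let $\mathcal F$ be the event that $\mathcal E$ holds and $n_j=n_i$ for some $j$ with $|A_i\triangle A_j|\ge M$. Then

- **(a)** $\Pr(\mathcal F)\le C(p+1/K)\log^{3/2}K/\sqrt M$;
- **(b)** $\Pr(\mathcal F)\le C(p+1/K)\sqrt{|A_i|\log K}/M$, provided $M\le|A_i|$.

For comparison, O'Donnell et al. (2019) bound the boundary probability of a $K$-facet polytope in the $n$-cube by $O(\sqrt{\log K/n})$ when all coefficients have magnitude at least one. Lemma 10 concerns special polytopes, but its bounds scale with $p$. This lets us sum over possible leaders without losing a factor $K$.

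The last two lemmas concern counters driven by any independent random sets $Y_t\subseteq V$ such that
$$\Pr(Y_t\ne\emptyset)\le\tfrac12,\qquad\Pr(i\in Y_t)\le\nu\qquad\text{for all }t,i.\tag{3}$$

**Lemma 11.** Under (3), $\mathbb EW\le C\sqrt{\nu TK\log^3K}$.

**Lemma 12.** Assume (3). Let $1\le H\le K$, and let $S\subseteq V$ have at most $H$ elements. Suppose that for all $t$ and all distinct $i,j$ not both in $S$,
$$\Pr(i,j\in Y_t)\le\Big(1-\frac1{2H}\Big)\Pr(Y_t\cap\{i,j\}\ne\emptyset).\tag{4}$$
Then $\mathbb EW\le C(\sqrt{\Gamma\nu T}+K\Gamma)$, with $\Gamma$ as in (2).

Lemma 11 handles the few arms that have a close partner, and Lemma 12 adds the remaining pairs. For the lower bound, the adversary brings close pairs to the lead one after another.

## Appendix C. Proofs of lemmas for Appendix B

### C.1 Proof of Lemma 9

The minimum counter increases, by one, exactly when $j_t\in Y_t$ and the round is not wasted. Hence
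$$\sum_t\mathbf 1[j_t\in Y_t]=n^*+W.\tag{5}$$
Since $Y_t$ is independent of $j_t$, the left side has expectation $\nu\,\mathbb E\sum_t\ell_{t,j_t}$. Therefore
$$\mathrm{Reg}_T=\frac{1-\gamma}{\nu}\big(\mathbb EW+\mathbb En^*-\nu L^*\big)+\gamma\Big(\sum_t\langle w,\ell_t\rangle-L^*\Big).$$
The last bracket lies in $[0,T]$, and $\mathbb En^*\le\min_i\mathbb En_{T+1,i}=\nu L^*$. ∎

### C.2 Proof of Lemma 11

We first express the process through fair bits. Take independent sets $Z_t$ with $\Pr(Z_t=A)=2\Pr(Y_t=A)$ for every nonempty $A$, which is possible by (3). Take independent fair bits $\xi_t$. We may assume that $Y_t=Z_t$ if $\xi_t=1$ and $Y_t=\emptyset$ otherwise. Write $Z=(Z_1,\dots,Z_T)$ and
$$A_{t,i}=\{s<t:i\in Z_s\},\qquad p_{t,i}=\Pr(j_t=i\mid Z).$$
Then $n_{t,i}=\sum_{s\in A_{t,i}}\xi_s$, so Lemma 10 applies conditionally on $Z$.

Let $q_t=\sum_{i\in Z_t}(p_{t,i}+1/K)\le2$. As $p_{t,i}$ depends only on $Z_1,\dots,Z_{t-1}$ and $\Pr(i\in Z_t)\le2\nu$, we have $\mathbb Eq_t\le4\nu$.

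Only rounds with $\emptyset\ne Z_t\ne V$ can be wasted. For these rounds, put
$$M_t=\min\{|A_{t,i}\triangle A_{t,j}|:i\in Z_t,\ j\notin Z_t\}.$$
Summing Lemma 10(a) over $i\in Z_t$ gives
$$\Pr(t\text{ is wasted}\mid Z)\le\frac{Cq_t\log^{3/2}K}{\sqrt{M_t+1}}.$$
This also holds when $M_t=0$, since the probability is at most $q_t$.

We claim that $M_t$ takes each value $m$ at most $K-1$ times. Join $i$ and $j$ at time $t$ if $|A_{t,i}\triangle A_{t,j}|\le m$. This auxiliary graph only loses edges as $t$ grows. If $M_t=m$, some edge joins $Z_t$ to its complement at time $t$. No edge does so at time $t+1$, because all distances across this cut increase by one. The number of connected components thus increases, which proves the claim.

For any $M>0$, we split the rounds according to whether $M_t+1\le M$ and obtain
$$\mathbb E\sum_t\frac{q_t}{\sqrt{M_t+1}}\le4K\sqrt M+\frac{4\nu T}{\sqrt M}.$$
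Choosing $M=\nu T/K$ completes the proof. ∎

### C.3 Proof of Lemma 12

We keep the notation of Appendix C.2. Call two distinct arms *separated* if they are not both in $S$.

**Ties within $S$.** Suppose that a round is wasted and that the leader and the tied arm both belong to $S$. Then the round is also wasted for the process restricted to $S$. By Lemma 11, the expected number of such rounds is at most $C\sqrt{\nu TH\log^3H}$. This is at most $C\sqrt{\Gamma\nu T}$, since $H\le K$ and $\log^2H\le H$.

**Distances between separated arms.** For separated $i,j$, list the rounds in which $Z_t$ meets $\{i,j\}$. Condition on this list. By (4), each listed set contains exactly one of $i,j$ with probability at least $1/(2H)$, independently of the others.

Call $k\ge1$ *bad* for $i$ if, for some $j$ separated from $i$, the list has at least $k$ entries and fewer than $k/(4H)$ of its first $k$ sets contain exactly one of $i,j$. By a Chernoff bound, this has probability at most $Ke^{-k/(16H)}$. Let $\tau_i$ be the largest bad value, or $0$ if there is none. Then $\Pr(\tau_i\ge k)\le17KHe^{-k/(16H)}$, and so $\mathbb E\tau_i\le CH\log K\le C\Gamma$.

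If $|A_{t,i}|>\tau_i$, then $|A_{t,i}\cup A_{t,j}|$ is not bad. Consequently,
$$|A_{t,i}\triangle A_{t,j}|\ge\frac{|A_{t,i}|}{4H}\quad\text{for every }j\text{ separated from }i.\tag{6}$$

**Ties between separated arms.** Let $m_0>0$ be chosen below. Call $(t,i)$ *good* if $i\in Z_t$ and $|A_{t,i}|>\max(\tau_i,m_0)$. The size $|A_{t,i}|$ increases whenever $i\in Z_t$. Thus at most $\sum_i(\tau_i+m_0+1)$ pairs $(t,i)$ with $i\in Z_t$ are not good, and this bounds the number of wasted rounds in which $(t,j_t)$ is not good.

For good pairs, use (6) and apply the better of the two bounds in Lemma 10 with $M=|A_{t,i}|/(4H)$. A wasted round also requires $\xi_t=1$. The expected number of wasted rounds not yet counted is therefore at most
$$C_1\sqrt\Gamma\ \mathbb E\sum_{(t,i)\text{ good}}\frac{p_{t,i}+1/K}{2\sqrt{|A_{t,i}|}},$$
where $C_1$ is an absolute constant.

The terms with $1/K$ contribute at most $K^{-1}\sum_i\mathbb E\sqrt{|A_{T+1,i}|}\le\sqrt{2\nu T}$ to the expectation. The terms with $p_{t,i}$ contribute exactly
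$$\mathbb E\sum_{t:\ j_t\in Y_t,\ (t,j_t)\text{ good}}|A_{t,j_t}|^{-1/2}.$$
The wasted rounds add at most $W/\sqrt{m_0}$ to this sum. In its other rounds, $n_{t,j_t}$ takes distinct values in $\{0,\dots,n^*-1\}$ and $|A_{t,j_t}|\ge\max(1,n_{t,j_t})$. These rounds add at most $3\sqrt{n^*}$, whose expectation is at most $3\sqrt{\nu T}$.

Collecting the terms gives
$$\mathbb EW\le C\sqrt{\Gamma\nu T}+CK(\Gamma+m_0)+C_1\sqrt{\Gamma/m_0}\ \mathbb EW.$$
Take $m_0=4C_1^2\Gamma$ and rearrange. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 7: Upper bounds

Let $S$ be the set of arms that have a partner within distance $1/(H+1)$. By maximality in Definition 2, $|S|\le H$. Distinct arms that are not both in $S$ have distance greater than $1/(H+1)\ge1/(2H)$. Lemma 3 therefore gives (3) and (4). By Lemmas 9 and 12,
$$\mathrm{Reg}_T\le\gamma T+C\sqrt{\Gamma T/\nu}+CK\Gamma/\nu,$$
which is the first claim of Theorem 4. With the stated $\gamma$, the first two terms are $O((\delta_w\Gamma)^{1/3}T^{2/3})$. The third is $O(K(\delta_w\Gamma)^{2/3}T^{1/3})$, which is of no larger order when $T\ge K^3\delta_w\Gamma$.

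For Corollary 7, the bits $\langle a_i,z_t\rangle$ are fair and pairwise independent. The hashed sets thus satisfy $\Pr(i\in Y_t)=\nu\ell_{t,i}/2$ and $\Pr(i,j\in Y_t)\le\frac12\Pr(i\in Y_t)$. Lemma 9 holds with $\nu/2$ in place of $\nu$, and Lemma 12 applies with $H=1$ and $S=\emptyset$. Choose $w$ with $\delta_w=\delta'_*$, and take $\gamma=\frac12(\delta'_*\log K/T)^{1/3}$. ∎

## Appendix E. Proof of Theorem 5: Lower bounds

Let $R$ be the largest regret over binary loss sequences.

**Step 1: the cost of exploration.** Give loss $0$ to an arm with $w_i\le1/2$ and loss $1$ to all others. This shows that
$$R\ge\gamma T/2.\tag{7}$$
We may therefore assume $\gamma\le1/2$, and hence $\nu\le1/2$.

**Step 2: too little exploration.** Give arm $1$ loss $1$ in the first $\min(T,\lfloor1/(2\nu)\rfloor)$ rounds, and let all other losses be $0$. With probability at least $1/2$, its counter stays at zero and it remains the leader. Thus
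$$R\ge\tfrac14\min\big(T,1/(4\nu)\big).\tag{8}$$
This proves the first claim when $\nu T\le C_0H^2\log K$, for any absolute constant $C_0$. From now on, assume the reverse inequality with $C_0$ large.

**Step 3: close pairs.** Take a maximal family of disjoint pairs at distance at most $2/H$. At least $H$ arms have a partner within distance $1/H$. By maximality, each such arm is matched or has a matched partner. By the triangle inequality, two unmatched arms cannot have the same partner. Hence there are at least $H/4$ pairs, and we keep $m=\lceil H/4\rceil$ of them.

Put $b=\lfloor T/(5m)\rfloor$ and $x=\nu b$. Then $\nu T\le10mx$ and $x/m\ge(C_0/10)\log K$. For any loss sequence and any fixed $t$, Bernstein's inequality gives
$$\Pr\big(\exists i:\ |n_{t,i}-\mathbb En_{t,i}|\ge x/2\big)\le2Ke^{-x/(84m)}\le(\nu T+1)^{-2}.\tag{9}$$
The last step holds for large $C_0$, since $\nu T+1\le11K^2(x/m)$.

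Suppose that the total loss of arm $1$ is at least $b$ below that of every other arm. Then $n^*=n_{T+1,1}$ outside the event in (9). Since $\mathbb En_{T+1,1}^2\le(\nu T+1)^2$, Cauchy–Schwarz gives $\mathbb En^*\ge\nu L^*-1$. For such a binary sequence with $\mathbb EW\ge1$, Lemma 9 implies
$$R\ge\frac{\mathbb EW-1}{2\nu}.\tag{10}$$

**Step 4: the loss sequence.** Each chosen pair $i<j$ receives a block of $4b$ rounds, divided into three phases.

1. For $b$ rounds, $i$ and $j$ have loss $0$ and all other arms have loss $1$.
2. The next $2b$ rounds form $b$ couples. In the first round of a couple, only $j$ has loss $0$. In the second, only $j$ has loss $1$.
3. For $b$ rounds, $i$ and $j$ have loss $1$ and all other arms have loss $0$.

All cumulative losses are equal at the end of each block. At least $b$ rounds remain after the last block, and in them only arm $1$ has loss $0$. So arm $1$ wins by the margin required for (10).

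Let $t$ be the first round of a couple for the pair $i<j$. The cumulative losses of $i$ and $j$ before round $t$ are equal, and they are $b$ below all others. The difference $D=n_{t,i}-n_{t,j}$ is a sum of independent terms of two kinds.

- A round in which $i$ and $j$ have equal losses contributes a symmetric variable in $\{-1,0,1\}$. By Lemma 3, it is nonzero with probability at most $\min(1/2,4\nu/H)$.
- An earlier couple in the same block contributes the difference of two independent $\mathrm{Ber}(\nu)$ variables.

Both kinds have nonnegative characteristic functions. By Fourier inversion, $0$ is a most likely value of $D$. Moreover, $\mathrm{Var}(D)\le4\nu T/H+2x\le42x$. Chebyshev's inequality places mass at least $3/4$ on at most $27\sqrt x$ integers, so $\Pr(D=0)\ge1/(36\sqrt x)$.

If $D=0$ and the event in (9) does not occur, then $i$ is the leader and is tied with $j$. The round is then wasted with probability $\nu$. As there are $mb$ couples and $x$ exceeds a large constant,
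$$\mathbb EW\ge mb\nu\Big(\frac1{36\sqrt x}-\frac1{x^2}\Big)\ge\frac{m\sqrt x}{72}\ge c\sqrt{H\nu T}.$$
By (10), $R\ge c\sqrt{HT/\nu}$. Multiplying the square of this bound by (7) gives $R^3\ge c\,\delta_wHT^2$, which proves the first claim.

**Step 5: the logarithmic factor.** Fix $G$ and $w$, and let $T$ be large. If $H\ge K/2$, the second claim follows from the first, so assume $H<K/2$. By (8), we may also assume that $\nu T$ exceeds any prescribed constant depending on $G$ and $w$.

Give every arm loss $1$ for $T'=\lfloor T/2\rfloor$ rounds. Afterwards, let only arm $1$ have loss $0$. Identity (5), applied to the first $T'$ rounds, gives
$$\mathbb EW\ge\nu T'-\mathbb E\min_in_{T'+1,i}=\sqrt{\nu T'}\ \mathbb E\max_iX_i,\qquad X_i=\frac{n_{T'+1,1}-n_{T'+1,i}}{\sqrt{\nu T'}}.$$
The vector $X$ is centered, $X_1=0$, and $\mathbb E(X_i-X_j)^2=2d_w(i,j)$ by Lemma 3. Its covariance is thus independent of $\gamma$ and $T$. By the Lindeberg central limit theorem and boundedness of second moments, $\mathbb E\max_iX_i$ converges to its Gaussian counterpart as $\nu T\to\infty$.

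The arms outside the set $S$ of Appendix D number at least $K-H>K/2$, and their pairwise distances are at least $1/(2H)$. Sudakov's inequality states that $k$ centered jointly Gaussian variables with pairwise $L^2$ distances at least $a$ have expected maximum at least $ca\sqrt{\log k}$. Hence $\mathbb EW\ge c\sqrt{\nu TH^{-1}\log K}$. Combining (7) and (10) as in Step 4 proves the second claim. ∎

## Appendix F. Proof of Corollary 6

By Theorems 4 and 5, it suffices to determine $\inf_w\delta_wH_w$ up to a constant. If $G$ has twins, then every arm has one. In that case $H_w=K$ for all $w$, and the infimum is $K\delta'_*$.

Otherwise, let $r=|N_i|$ and $s=\min_{i\ne j}|N_i\triangle N_j|$, so that $1\le s\le2r$. Averaging a feasible solution over the automorphisms gives $\iota_*=K/\min(r,s)$, as in Gravier et al. (2015, Proposition 8). Thus $K/s\le\iota_*\le2K/s$.

For uniform $w$, we have $\delta_w=K/r$ and $d_w(i,j)\ge s/(2r)$ for $i\ne j$. Hence $\delta_wH_w\le2K/s$.

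For arbitrary $w$, fix a pair $i,j$ attaining $s$, and let $\phi$ be a uniformly random automorphism. Then $\mathbb E\,w(N_{\phi(i)}\triangle N_{\phi(j)})=s/K$. Note that $d_w(a,b)\le\delta_w\,w(N_a\triangle N_b)$ for all arms $a,b$. Since $\phi(i)$ is uniform, Markov's inequality shows that at least $K/2$ arms have a partner within distance $2s\delta_w/K$. Therefore
$$H_w\ge\max\Big(1,\Big\lfloor\frac K{2s\delta_w}\Big\rfloor\Big)\ge\frac K{4s\delta_w},$$
and so $\delta_wH_w\ge K/(4s)$. ∎

## Appendix G. Proof of the auxiliary Lemma 10

Assume $p>0$ and put $\lambda=\log(eK/p)>3/2$. For $a\in\{1/2,3/2\}$, the map $p\mapsto p\lambda^a$ is increasing. Replacing $p$ by $\max(p,1/K)$ shows that $p\lambda^a\le C(p+1/K)\log^aK$. It therefore suffices to bound $\Pr(\mathcal F)$ by $Cp\lambda^{3/2}/\sqrt M$ in (a), and by $Cp\sqrt{|A_i|\lambda}/M$ in (b).

### G.1 Leading is a monotone event

Define independent uniform signs by $y_s=1-2\xi_s$ for $s\in A_i$ and $y_s=2\xi_s-1$ otherwise. For $j\ne i$, put $D_j=A_i\triangle A_j$ and $\Sigma_j=\sum_{s\in D_j}y_s$. Then $2(n_j-n_i)=\Sigma_j+|A_j|-|A_i|$. With $b_j=|A_i|-|A_j|+2\cdot\mathbf 1[j<i]$, we obtain
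$$\mathcal E=\{\Sigma_j\ge b_j\text{ for all }j\ne i\}.\tag{11}$$
Call constraint $j$ *tight* if $\Sigma_j=b_j$. On $\mathcal E$, a tie $n_j=n_i$ forces $j>i$ and makes constraint $j$ tight.

For any family of at most $K$ vectors $v$ of Euclidean norm at most $\sigma$,
$$\mathbb E\big[\max_v\langle v,y\rangle\,\big|\,\mathcal E\big]\le\sigma\sqrt{2\lambda}.\tag{12}$$
Indeed, Jensen's inequality gives $\exp(\theta\,\mathbb E[\max_v\langle v,y\rangle\mid\mathcal E])\le(K/p)e^{\theta^2\sigma^2/2}$ for all $\theta>0$, and we optimize over $\theta$. Let $u=\mathbb E[y\mid\mathcal E]$. Applying (12) to the single vector $u$ gives $\|u\|\le\sqrt{2\lambda}$, a form of the level-one inequality (Talagrand, 1996).

Call $s$ *pivotal* at $y\in\mathcal E$ if flipping $y_s$ leaves $\mathcal E$. Since $\mathcal E$ is increasing, this requires $y_s=1$. The points of $\mathcal E$ at which $s$ is not pivotal cancel in pairs in $\mathbb E[y_s\mid\mathcal E]$. Hence
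$$u_s=\Pr(s\text{ is pivotal}\mid\mathcal E)\ge0.\tag{13}$$
If constraint $j$ is tight, then every $s\in D_j$ with $y_s=1$ is pivotal.

### G.2 Proof of (a)

**Step 1: large thresholds are rarely tight.** We claim that for every $h>0$,
$$\Pr(\mathcal E,\text{ some }j\text{ with }b_j\ge h\text{ is tight})\le\frac{6p\log(eK/p)}{h}.\tag{14}$$
Let
$$P=\sum_{s\text{ pivotal}}u_s,\qquad Q=\max\Big(0,\ \max_{j\ne i}\Big(-\sum_{s\in D_j}u_sy_s\Big)\Big).$$
By (13), $\mathbb E[P\mid\mathcal E]=\|u\|^2\le2\lambda$. By (12), $\mathbb E[Q\mid\mathcal E]\le\|u\|\sqrt{2\lambda}\le2\lambda$. Also, $\sum_{s\in D_j}u_s=\mathbb E[\Sigma_j\mid\mathcal E]\ge b_j$. On the event in (14), we therefore have
$$2P\ge\sum_{s\in D_j}u_s(1+y_s)\ge h-Q.$$
Markov's inequality for $2P+Q$ proves (14). This argument applies to every event of the form (11), with arbitrary sets $D_j$ and thresholds $b_j$.

**Step 2: a random restriction creates large thresholds.** Call $j$ *relevant* if $|D_j|\ge M$ and $b_j\ge-2\sqrt{\lambda|D_j|}$. Let $\mathcal F'$ be the event that $\mathcal E$ holds and a relevant constraint is tight. Put $h=\sqrt{M/(4\lambda)}$. We may assume that $h$ exceeds a large absolute constant, since otherwise the bound $\Pr(\mathcal F)\le p$ suffices.

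Form a set $I$ by including each coordinate independently with probability $\theta=1/(2\lambda)$. Condition on $I$ and on the signs outside $I$. The event $\mathcal E$ again has the form (11), with sets $D_j\cap I$ and thresholds
$$b'_j=b_j-\sum_{s\in D_j\setminus I}y_s.$$
Its conditional probability has mean $p$. Apply (14) conditionally and use the concavity of $p\mapsto p\log(eK/p)$. This gives
$$\Pr(\mathcal E,\text{ some }j\text{ with }b'_j\ge h\text{ is tight})\le6p\lambda/h.\tag{15}$$

Now fix $y\in\mathcal F'$ and a relevant tight constraint $j$. Then $b'_j=\sum_{s\in D_j\cap I}y_s$. As a function of $I$, this is a sum of independent variables, each with range of length one. Its standard deviation $\sigma$ and its mean satisfy
$$\sigma=\sqrt{\theta(1-\theta)|D_j|}\ge\sqrt{|D_j|/(4\lambda)}\ge h,\qquad \theta b_j\ge-\sqrt{|D_j|/\lambda}\ge-2\sigma.$$
By the Berry–Esseen theorem,
$$\Pr(b'_j\ge h\mid y)\ge\Pr(\mathcal N(0,1)\ge3)-C/h\ge c.$$
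The left side of (15) is thus at least $c\Pr(\mathcal F')$. Hence $\Pr(\mathcal F')\le Cp\lambda^{3/2}/\sqrt M$.

**Step 3: the remaining constraints.** Suppose that $k=|D_j|\ge M$ and $b_j<-2\sqrt{\lambda k}$. At least $\sqrt k/4$ of the values $b_j,b_j+2,\dots$ are at most $b_j+\sqrt k/2\le-\frac32\sqrt{\lambda k}$. Each is at least as likely a value of $\Sigma_j$ as $b_j$ is. Hoeffding's inequality gives
$$\Pr(\Sigma_j=b_j)\le\frac4{\sqrt k}\,e^{-9\lambda/8}\le\frac{4p}{K\sqrt M}.$$
Summing over $j$ and adding $\Pr(\mathcal F')$ proves (a).

### G.3 Proof of (b)

Let $X$ be the number of pivotal coordinates in $A_i$. By (13) and Cauchy–Schwarz, $\mathbb E[X\mid\mathcal E]\le\sqrt{2|A_i|\lambda}$.

On $\mathcal F$, take a tied arm $j$ with $|D_j|\ge M$. The tie gives $\Sigma_j=|A_i|-|A_j|=2|A_i\setminus A_j|-|D_j|$. Every $s\in A_i\setminus A_j$ with $y_s=1$ is pivotal, so
$$4X\ge2\sum_{s\in A_i\setminus A_j}(1+y_s)=|D_j|+\langle v_j,y\rangle,$$
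where $v_j$ equals $3$ on $A_i\setminus A_j$, equals $1$ on $A_j\setminus A_i$, and vanishes elsewhere. Thus either $X\ge M/8$, or $-\langle v_j,y\rangle/\sqrt{|D_j|}\ge\sqrt M/2$.

Apply (12) to the zero vector and the vectors $-v_j/\sqrt{|D_j|}$ with $|D_j|\ge M$, all of which have norm at most $3$. Markov's inequality then gives
$$\Pr(\mathcal F\mid\mathcal E)\le\frac{8\sqrt{2|A_i|\lambda}}{M}+\frac{6\sqrt{2\lambda}}{\sqrt M}\le\frac{14\sqrt{2|A_i|\lambda}}{M},$$
where the last step uses $M\le|A_i|$. ∎
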